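# On Inference without Mixing in Semiparametric Spatial Regression with Attractive Gaussian Markov Errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* Standard errors in spatial regression are usually justified by assuming a mixing condition or by applying a Moran test to the residuals. We show that in the plane a suitably weighted Moran statistic can replace the mixing condition. We study the partially linear spatial model with fixed covariates and undersmoothed splines. The errors are independent noise plus Gaussian conditional autoregressions with unknown nonnegative weights, whose variances are bounded above and, on their supports, below. The only decay assumed is that the variances of the fitted values vanish at a specified rate, which may be arbitrarily slow. On every planar neighbor graph of bounded degree, adding a squared Moran statistic to the sandwich variance gives uniformly valid asymptotic confidence intervals, with no first-order loss under independence. Under a geometric condition and a stronger rate, there is also no loss for exponentially decaying correlations. On grids of dimension three or more, no procedure combines validity with no loss when the lower variance bound is small. The proofs are collected in the appendices.

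*Key words and phrases:* Bivariate splines, Conditional autoregression, Moran's I, Planar graphs, Robust standard errors, Variable selection.

## 1. Introduction

Regional data on health or income are often correlated along rivers, roads and administrative units that the analyst has not recorded. A common practice is to fit a spatial trend, test the residuals with Moran's I (Moran, 1950), and report ordinary standard errors if the test does not reject. Wang and Wang (2019) follow this practice in their study of county mortality. They use the partially linear spatial model (PLSM)

$$
Y_i=\mathbf Z_i^\top\boldsymbol\beta+\alpha(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$

where the sites $\mathbf X_i$ lie in an irregular planar domain and $\alpha$ is smooth. Building on Wang, Wang, Lai and Gao (2020), they prove an oracle property for independent errors. They leave dependent errors open, because it is unclear what mixing condition suits scattered sites on such a domain.

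There are two main approaches to inference under unknown spatial dependence. The first assumes mixing or summable correlations; see Conley (1999), Gao, Lu and Tjøstheim (2006) and Kelejian and Prucha (2007), and Lehner (2026) for a recent bandwidth rule. The second fixes a worst-case amount of correlation and widens the interval to allow for it (Müller and Watson, 2022). In both, the analyst supplies the bound on dependence. Some restriction is unavoidable (Pötscher, 2002; Preinerstorfer and Pötscher, 2016). Kelly (2019) observed empirically that the Moran statistic predicts inflated $t$-ratios, but we know of no theorem that makes a passed test a guarantee over a nonparametric class.

This raises three questions: (i) can the residuals certify the standard errors when correlations need not be summable, (ii) can this be done without lengthening the intervals for well-behaved errors, and (iii) what must the geometry of the sites satisfy?

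We answer them for errors that contain attractive Gaussian conditional autoregressive (CAR) fields (Besag, 1974). Every edge of the neighbor graph may have its own unknown weight. We assume upper and lower variance bounds and fitted values with vanishing variance. The class contains models in which $n\operatorname{Var}(\widehat\beta_l)$ grows like a power of $n$. Our main result is that a single observable Moran statistic bounds the error of the sandwich variance. Suitable Moran weights exist on every planar graph of bounded degree, whatever the shape of the domain and however uneven the sites. In dimension three, with a small lower variance bound, every valid interval must be much longer than the ordinary one even when the errors are independent.

The reason is a coincidence of scales. A common shock on a connected set of about $\sqrt n$ sites changes the variance of $\widehat\beta_l$ at first order. It moves the usual standardized Moran statistic by only a bounded amount. In the plane, however, a connected set leaves comparable evidence at every distance scale, and this evidence can be added up.

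Several ideas are borrowed. Lemma A.1 is a Gaussian inequality of the type introduced by Simon (1980) and Lieb (1980). Our weights are the admissible metrics of vertex extremal length (He and Schramm, 1995). Arias-Castro, Candès, Helgason and Zeitouni (2008) and Berger and Peres (2013) used inverse-distance weights to detect a path in independent noise. The latter also hid a path in three dimensions by means of the unpredictable walks of Benjamini, Pemantle and Peres (1998). The new step is to turn these tools into uniform inference from regression residuals under an unknown covariance.

Section 2 defines the estimators and weights, and Section 3 states their asymptotic properties. Section 4 summarizes the computation. Section 5 gives the impossibility results, and Section 6 discusses what remains open.

## 2. Methodology

The sites and covariates are treated as fixed. A known graph $\mathcal G$ on $\{1,\dots,n\}$ lists the pairs of sites that may interact directly, and $d_{\mathcal G}$ is its graph distance. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

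### 2.1. Penalized spline estimators

Let $\mathbb S$ be the space of $C^1$ quintic splines over a triangulation with $K$ triangles, and let $\mathcal E$ be the thin-plate energy. We minimize

$$
\sum_{i=1}^n\{Y_i-\mathbf Z_i^\top\boldsymbol\beta-s(\mathbf X_i)\}^2+\lambda\mathcal E(s)
$$

over $\boldsymbol\beta\in\mathbb R^p$ and $s\in\mathbb S$, with $\lambda$ nonrandom. If $\mathbf S$ is the hat matrix of the problem without covariates, then

$$
\widehat{\boldsymbol\beta}=\{\mathbf Z^\top(\mathbf I-\mathbf S)\mathbf Z\}^{-1}\mathbf Z^\top(\mathbf I-\mathbf S)\mathbf Y .
$$

The fitted values are $\widehat{\mathbf Y}=\mathbf H\mathbf Y=\mathbf S\mathbf Y+(\mathbf I-\mathbf S)\mathbf Z\widehat{\boldsymbol\beta}$, and $\widehat{\boldsymbol\epsilon}=\mathbf Y-\widehat{\mathbf Y}$. Both hat matrices are symmetric, with $\mathbf 0\preceq\mathbf S\preceq\mathbf H\preceq\mathbf I$ and $\mathbf H\mathbf Z=\mathbf Z$. The results below hold for any smoother with these properties.

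Fix a coefficient $\beta_l$ and write $\widehat\beta_l=n^{-1}\mathbf u^\top\mathbf Y$. With $\boldsymbol\Sigma=\operatorname{Cov}(\boldsymbol\epsilon)$, the quantity to be estimated is

$$
V=n\operatorname{Var}(\widehat\beta_l)=n^{-1}\mathbf u^\top\boldsymbol\Sigma\mathbf u .
$$

### 2.2. Moran-corrected standard errors

A system of *blocking weights* consists of sets $B_i\ni i$ and numbers $w_{ij}\in[0,1]$, equal to zero unless $j\in B_i\setminus\{i\}$, such that

$$
\sum_{j\in\pi}w_{ij}\ge1\quad\text{for every path }\pi\text{ in }\mathcal G\text{ from }i\text{ to a site outside }B_i. \tag{2.1}
$$

Call $i$ and $k$ *near*, written $i\approx k$, if $B_i\cap B_k\ne\emptyset$. Let $m_n$ be an upper bound on the number of sites near any one site, and put $\omega_n=n^{-1}\sum_{i,j}w_{ij}^2$. Define

$$
\widehat M=\frac1{\sqrt n}\sum_{i,j}w_{ij}\widehat\epsilon_i\widehat\epsilon_j,\qquad
\widehat V_{\rm loc}=\frac1n\sum_{i\approx k}u_iu_k\widehat\epsilon_i\widehat\epsilon_k,\qquad
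\widehat V_{\rm ind}=\frac1n\sum_iu_i^2\widehat\epsilon_i^2 .
$$

These are the numerator of Moran's I, a truncated spatial variance estimator, and the sandwich estimator for independent errors. For a slowly diverging $\tau_n$, the proposed variance and interval are

$$
\widehat V=\max(\widehat V_{\rm loc},0)+\tau_n\widehat M^2,\qquad
\mathcal I=\widehat\beta_l\pm z_{1-a/2}(\widehat V/n)^{1/2}. \tag{2.2}
$$

### 2.3. Two choices of weights

*Current weights.* Suppose all degrees are at most $D\ge2$, and let $B_i$ be the graph ball of radius $R$ about $i$. Let $v$, with values in $[0,1]$, minimize $\sum_{\text{edges }jk}(v_j-v_k)^2$ subject to $v_i=1$ and to $v_j=0$ whenever $d_{\mathcal G}(i,j)\ge R$. Denote the minimum by $\operatorname{cap}_R(i)$. Take $m_n=D^{2R+1}$ and

$$
w_{ij}=\max_{k\text{ adjacent to }j}|v_j-v_k|,\qquad j\ne i. \tag{2.3}
$$

If $j$ is adjacent to $i$ and this value is below $1/m_n$, raise it to $1/m_n$.

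*Inverse-distance weights.* These require the following geometry.

**Condition G.** There are discs with centers $\mathbf X_j$ and radii $\rho_j\le h_n$ such that adjacent sites have intersecting discs, and no point lies in more than $D$ of the discs. Any disc of radius $h_n$ contains at most $q_n$ sites.

Nearest-neighbor graphs with a fixed number of neighbors have such discs (Miller, Teng, Thurston and Vavasis, 1997). For independent sites on a fixed polygon, with density bounded above and below, $q_n=O(\log n)$ with probability tending to one. Let $B_i$ contain the sites within distance $h_n\log^3n$ of $\mathbf X_i$, and set

$$
w_{ij}=\frac{4\rho_j}{|\mathbf X_i-\mathbf X_j|\log\log n}\,
1\{h_n\log^2n\le|\mathbf X_i-\mathbf X_j|\le h_n\log^3n\}. \tag{2.4}
$$

## 3. Asymptotic Results

A centered Gaussian vector is an *attractive CAR field* with support $A$ if it vanishes outside $A$ and its covariance on $A$ is a limit of matrices $\mathbf Q^{-1}$ of the following form. The matrix $\mathbf Q$ is positive definite, $Q_{ij}\le0$ for adjacent sites, and $Q_{ij}=0$ for distinct nonadjacent sites.

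The class includes all proper CAR models with nonnegative weights and exponential covariances along a tree in $\mathcal G$. It also includes a common shock $G\mathbf s$, where $G\sim N(0,1)$ and $\mathbf s$ is positive on a connected set $A$ and zero elsewhere. To see this, take $\mathbf Q=\operatorname{diag}(\mathbf s)^{-1}(t\mathbf L_A+\mathbf e_1\mathbf e_1^\top)\operatorname{diag}(\mathbf s)^{-1}$, where $\mathbf L_A$ is the graph Laplacian of $A$, and let $t\to\infty$.

### 3.1. Assumptions

Fix $p$, a constant $C_0$, and sequences $\delta_n\to0$ and $0<\gamma_n\le1$. Write $\boldsymbol\alpha=(\alpha(\mathbf X_i))_{i\le n}$.

**Assumption 1.** The entries of $\mathbf Z$ and $(\mathbf I-\mathbf S)\mathbf Z$ are bounded by $C_0$, and $\mathbf Z^\top(\mathbf I-\mathbf S)\mathbf Z\succeq n\mathbf I/C_0$.

**Assumption 2.** $\operatorname{tr}\mathbf H+\boldsymbol\alpha^\top(\mathbf I-\mathbf S)\boldsymbol\alpha\le\delta_n\sqrt n$, and $|\mathbf u^\top\boldsymbol\alpha|\le\delta_n\sqrt n$ for each coefficient.

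**Assumption 3.** $\boldsymbol\epsilon=\boldsymbol\xi+\boldsymbol\eta$. The $\xi_i$ are independent and centered, with $E\xi_i^4\le C_0$. The vector $\boldsymbol\eta\sim N(\mathbf 0,\boldsymbol\Gamma)$ is independent of $\boldsymbol\xi$. Moreover $\Gamma_{ii}\le C_0$ and $\boldsymbol\Sigma\succeq\mathbf I/C_0$.

**Assumption 4.** $\operatorname{Var}(\widehat Y_i)\le\delta_n^2$ for every $i$.

**Assumption 5.** $\boldsymbol\eta$ is a finite, possibly empty, sum of independent attractive CAR fields. Each has standard deviation at least $\gamma_n$ at every site of its support.

**Assumption 6.** The weights are blocking, $\tau_n(\omega_n+m_n^2\delta_n)\to0$, and $\tau_n\gamma_n^2\to\infty$.

Assumptions 1 and 2 are identifiability and undersmoothing conditions. Suppose $\alpha\in W^{\ell+1,\infty}$ on a fixed polygon, with $2\le\ell\le5$, and the triangulation is quasi-uniform. Take $K\asymp n^\kappa$ with $1/(\ell+1)<\kappa<1/2$, and let $\lambda$ be a negative power of $n$. The approximation theorem of Lai and Schumaker (2007) then gives Assumption 2 with $\delta_n$ a negative power of $n$.

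Assumption 4 separates the errors from the trend, and it is much weaker than summability. For instance, suppose $\sum_j|H_{ij}|\le C$ and $|H_{ij}|\le CK/n$, and that each error has covariance above $t$ with at most $L$ errors. Then $\operatorname{Var}(\widehat Y_i)\le C'(t+LK/n)$ under Assumption 5. With $K=n^{1/3}$, a common shock on $n^{0.6}$ sites is allowed. In Assumption 5, the supports, the edge weights and the number of fields are unknown. Edge weights may vanish, so barriers need not be known.

All limits below hold along every sequence of models satisfying the stated assumptions. They are therefore uniform over those models.

### 3.2. Sampling properties

**Theorem 1.** *Under Assumptions 1–6, $\sqrt n(\widehat\beta_l-\beta_l)/\sqrt V\to N(0,1)$ in distribution, and*

$$
\frac{\widehat V_{\rm loc}-V}{1+\tau_n\widehat M^2}\to0\quad\text{in probability.} \tag{3.1}
$$

*Consequently $\liminf_nP(\beta_l\in\mathcal I)\ge1-a$. If also $w_{ij}\ge1/m_n$ for all adjacent $i,j$, the same conclusions hold with $\widehat V_{\rm ind}$ in place of $\widehat V_{\rm loc}$.*

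The restrictive requirement in Assumption 6 is $\omega_n\to0$. The next theorem shows that planarity supplies it.

**Theorem 2.** *Let $\mathcal G$ be planar with degrees at most $D$, and let $\gamma_n=\gamma$ be constant. Use the weights (2.3), with $R=R_n\to\infty$ and $D^{4R_n}\delta_n\to0$, and take $\tau_n=(\omega_n+m_n^2\delta_n)^{-1/2}$. Then Assumption 6 holds. Under Assumptions 1–5:*

*(a) For every $t>0$,*

$$
P\big(\tau_n\widehat M^2\le1\ \text{ and }\ |\widehat V_{\rm ind}/V-1|>t\big)\to0 .
$$

*(b) If the errors are independent, then $\tau_n\widehat M^2\to0$ and $\widehat V/V\to1$ in probability.*

Consider the test that accepts when $\tau_n\widehat M^2\le1$. By (b), it accepts independent errors with probability tending to one. By (a), the probability that it accepts and the ordinary interval misses $\beta_l$ is at most $a+o(1)$, throughout the class. The proof also allows $\gamma_n\to0$, provided $\tau_n\gamma_n^2\to\infty$.

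With inverse-distance weights, short-range dependence incurs no loss either.

**Theorem 3.** *Suppose Condition G holds, $q_n^2\delta_n\log^{12}n\to0$, and $\gamma_n=\gamma$ is constant. Use the weights (2.4) and $\tau_n=(\omega_n+m_n^2\delta_n)^{-1/2}$, with $m_n$ of order $q_n\log^6n$. Then Assumption 6 holds. If Assumptions 1–4 hold and*

$$
\|\boldsymbol\Gamma\|\le C,\qquad|\Gamma_{ik}|\le C\exp\{-d_{\mathcal G}(i,k)/C\} \tag{3.2}
$$

*for a constant $C$, then $\widehat V/V\to1$ in probability and $P(\beta_l\in\mathcal I)\to1-a$.*

For evenly spread sites, (3.2) follows from a condition on one site at a time. Attraction is not needed here.

**Theorem 4.** *Suppose the sites lie in the plane, adjacent sites are within distance one, and every unit disc contains at most $D$ sites. Let $\boldsymbol\eta$ be a nonsingular Gaussian field that is Markov on $\mathcal G$, with*

$$
\operatorname{Var}(\eta_i)\le\kappa\operatorname{Var}(\eta_i\mid\eta_j,\ j\ne i)\quad\text{for all }i.
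$$

*Then, for all sets of sites $A$ and $B$, the maximal correlation between $\boldsymbol\eta_A$ and $\boldsymbol\eta_B$ is at most*

$$
e^{C\kappa}\exp\{-e^{-C\kappa}d_{\mathcal G}(A,B)\},
$$

*where $C$ depends only on $D$. If $\kappa$ and the variances are bounded, (3.2) holds.*

For variable selection, let $\widehat V_l$ be the variance (2.2) for coefficient $l$. Keep the covariates with $n\widehat\beta_l^2>\widehat V_l\log n$.

**Corollary 1.** *Under Assumptions 1–6, the probability of selecting any covariate with $\beta_l=0$ tends to zero. In the setting of Theorem 2(b), or of Theorem 3 with (3.2), suppose the nonzero coefficients satisfy $|\beta_l|\sqrt{n/\log n}\to\infty$. Then, with probability tending to one, the true model is selected and the refitted estimator equals the oracle estimator.*

## 4. Implementation

The procedure has three steps.

- **Step 0.** Choose a graph containing all plausible direct interactions, and compute the weights (2.3) or (2.4). The former require one Laplace equation on a small graph ball for each site.
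- **Step 1.** Fit (1.1) with all covariates and compute $\widehat M$. The same value serves every coefficient.
- **Step 2.** Form the intervals (2.2). If selection is wanted, apply the rule of Corollary 1 and refit.

No CAR parameter is estimated, and no $n\times n$ covariance matrix is inverted.

## 5. Limits of the Method

Throughout this section the sites form the grid $\{1,\dots,N\}^d$ with nearest-neighbor edges, where $N$ is even and $n=N^d$. There is one covariate, the $\pm1$ checkerboard. The trend is constant, $\mathbf S=n^{-1}\mathbf 1\mathbf 1^\top$, the $\xi_i$ are standard normal, and $\delta_n=n^{-1/3}$.

### 5.1. Other weights in the plane

Let $d=2$ and $w_{ij}=f_n(\|\mathbf X_i-\mathbf X_j\|_\infty)$, where $f_n$ is a probability vector on $\{1,\dots,R_n\}$ and $R_n\le n^{1/20}$. These weights are blocking, with $\omega_n\asymp\sum_rrf_n(r)^2$ and $m_n^2\delta_n\to0$. So Theorem 1 applies, for constant $\gamma$ and suitable $\tau_n$, whenever $\sum_rrf_n(r)^2\to0$. This condition is sharp.

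**Theorem 5.** *Suppose $\liminf_n\sum_rrf_n(r)^2>0$. Let $T=\widehat M/\sqrt{2\omega_n}$, and let $T_0$ be the same statistic with $\boldsymbol\eta$ removed from the data. For every $\nu>0$, there are models satisfying Assumptions 1–5 with a constant $\gamma>0$ such that*

$$
\limsup_nP(|T-T_0|>\nu)\le\nu,
$$

*while the uncorrected intervals based on $\widehat V_{\rm ind}$ and $\widehat V_{\rm loc}$ have limiting coverage at most $\nu$.*

Thus contiguity weights and distance-band weights give no guarantee. Among the power laws $f_n(r)\propto r^{-b}$ with $R_n\to\infty$, only $b=1$ has $\omega_n\to0$.

### 5.2. Three or more dimensions

**Theorem 6.** *Let $d\ge3$ and $\nu>0$. There are $c,\gamma_0>0$, depending only on $d$ and $\nu$, such that the following holds when $1/\log n\le\gamma_n\le\gamma_0$ and $n$ is large. Let $\mathcal J$ be any interval with coverage at least $1-a$ under all models of this section satisfying Assumptions 1–5. Then, under some model with independent $N(0,1)$ errors,*

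$$
P\left\{\operatorname{length}(\mathcal J)\ge\frac{c}{\gamma_n\sqrt n}\right\}\ge1-2a-\nu .
$$

For small constant $\gamma$, the interval must be many times longer than the ordinary one. If $\gamma_n\to0$, however slowly, the root-$n$ rate is lost.

### 5.3. The structural assumptions

Let $s_1,\dots,s_n$ be independent and bounded, with $Es_i=\theta(2+Z_i)$. Take $\boldsymbol\eta=G\mathbf s$ and $\beta=0$. Given $G=g$, and after averaging over $\mathbf s$, the data follow (1.1) with independent centered errors and $\beta=g\theta$. An interval valid for both descriptions cannot have length $o(\theta)$ under independence.

The choice $s_i\in\{0,1\}$ gives up the Markov property on $\mathcal G$. The choice $s_i\in\{-1,1\}$ gives up attraction, and $s_i=\theta(2+Z_i)$ gives up the lower variance bound. In each case Assumption 4 allows $\theta$ of order $\delta_n\gg n^{-1/2}$. With $\theta$ fixed, the last choice violates only Assumption 4. So none of these four restrictions can simply be dropped, even in the plane.

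## 6. Concluding Remarks

For attractive Gaussian Markov errors in the plane, under the variance and undersmoothing conditions above, the dependence that matters for inference can be bounded from the residuals. No mixing condition on the domain is needed. The Moran weights must span many scales, and the conclusion fails in higher dimensions.

The results have limitations. Under long-range dependence the corrected interval is valid, but we do not claim that its length is optimal. On the grid $\omega_n$ decreases only logarithmically in the range of the weights, and we have not studied finite-sample calibration. Intrinsic autoregressions with diverging variances, non-Gaussian Markov fields and data-driven smoothing parameters are not covered.

## Appendices

### A. Some Preliminary Results

We drop the index $n$ from $m,\delta,\gamma,\omega,\tau$, and $C$ denotes a constant that may change. Put $W_{ij}=(w_{ij}+w_{ji})/2$ and $\bar{\mathbf H}=\mathbf I-\mathbf H$. The matrix $\mathbf W$ has zero diagonal and row sums at most $m$, and $\|\mathbf W\|_F^2\le n\omega$.

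Assumption 1 gives $|u_i|\le C$. The inner product of $\mathbf u$ with the $l$th column of $\mathbf Z$ is $n$, so $\|\mathbf u\|^2\ge n/C$ and $V\ge1/C$. Since $\operatorname{tr}\mathbf H\ge1$, Assumption 2 gives

$$
\delta\sqrt n\ge1,\qquad\|\bar{\mathbf H}\boldsymbol\alpha\|^2\le\boldsymbol\alpha^\top(\mathbf I-\mathbf S)\boldsymbol\alpha\le\delta\sqrt n\le n\delta^2. \tag{A.1}
$$

**Lemma A.1.** *Suppose Assumption 5 holds and the weights are blocking. Put $\psi_i=\gamma^{-1}\sum_jw_{ij}\Gamma_{ij}$. Then $\boldsymbol\Gamma$ has nonnegative entries, and:*

*(a) $|\operatorname{Cov}(\eta_i,F)|\le\psi_i\operatorname{sd}(F)$ for every linear function $F$ of $(\eta_k:k\notin B_i)$.*

*(b) $\Gamma_{ik}\le\psi_i\psi_k$ whenever $i\not\approx k$.*

*(c) If $w_{ij}\ge1/m$ for all $j$ adjacent to $i$, then $\Gamma_{ik}\le m\psi_i\Gamma_{kk}^{1/2}$ for all $k\ne i$.*

*Proof.* The inequalities are preserved under limits. They are also preserved under independent sums, because the $\psi_i$ add. So consider one field with a nonsingular precision matrix $\mathbf Q$ on its support. Restrict the graph to that support, and assume it contains $i$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. This applies to $\mathbf Q$ and to its principal submatrices.

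Let $\phi(j)$ be the least total weight $\sum_{k\in\pi}w_{ik}$ of a path $\pi$ from $i$ to $j$. For $0<t\le1$, put

$$
T_t=\{j:\phi(j)-w_{ij}<t\le\phi(j)\}\subseteq B_i\setminus\{i\}.
$$

By (2.1), a path from $i$ that leaves $B_i$ has a first site with $\phi\ge t$, and this site belongs to $T_t$. Also $\int_0^11\{j\in T_t\}\,dt\le w_{ij}$. Hence some $T=T_t$ separates $i$ from the complement of $B_i$ and satisfies $\sum_{j\in T}\Gamma_{ij}\le\gamma\psi_i$.

Let $I\subseteq B_i$ be the component of $i$ after $T$ is removed. The conditional mean of $\boldsymbol\eta_I$ given all other sites is $-\mathbf Q_{II}^{-1}\mathbf Q_{IT}\boldsymbol\eta_T$. Thus

$$
\bar\eta_i=E(\eta_i\mid\eta_k,\ k\notin I)=\sum_{j\in T}c_j\eta_j,\qquad c_j\ge0 .
$$

For $j\in T$ we have $\Gamma_{ij}=\operatorname{Cov}(\bar\eta_i,\eta_j)\ge c_j\Gamma_{jj}$. Therefore

$$
\operatorname{sd}(\bar\eta_i)\le\sum_{j\in T}c_j\Gamma_{jj}^{1/2}\le\gamma^{-1}\sum_{j\in T}\Gamma_{ij}\le\psi_i .
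$$

Since $\eta_i-\bar\eta_i$ is uncorrelated with every site outside $I$, part (a) follows. If $B_i\cap B_k=\emptyset$, then $\Gamma_{ik}=\operatorname{Cov}(\bar\eta_i,\eta_k)$, and (a) applied at site $k$ with $F=\bar\eta_i$ gives (b). For (c), repeat the argument with $T$ the set of neighbors of $i$, for which $\sum_{j\in T}\Gamma_{ij}\le m\gamma\psi_i$. ∎

**Lemma A.2.** *Let $\mathbf e$ be the sum of a centered vector with independent coordinates and an independent centered Gaussian vector. Suppose its covariance $\boldsymbol\Lambda$ satisfies $\|\boldsymbol\Lambda\|\le C$. Under Assumption 2, $\tilde{\mathbf e}=\bar{\mathbf H}(\boldsymbol\alpha+\mathbf e)$ satisfies*

$$
n^{-1/2}\tilde{\mathbf e}^\top\mathbf W\tilde{\mathbf e}=n^{-1/2}\operatorname{tr}(\mathbf W\boldsymbol\Lambda)+O_P(\sqrt\omega+m\delta).
$$

*Proof.* Because $\mathbf W$ has zero diagonal, $\operatorname{Var}(\mathbf e^\top\mathbf W\mathbf e)=2\operatorname{tr}\{(\mathbf W\boldsymbol\Lambda)^2\}\le Cn\omega$. Write $\tilde{\mathbf e}=\mathbf e+\bar{\mathbf H}\boldsymbol\alpha-\mathbf H\mathbf e$. By (A.1), $E\|\tilde{\mathbf e}-\mathbf e\|^2\le C\delta\sqrt n$ and $E|\mathbf e^\top\mathbf W\bar{\mathbf H}\boldsymbol\alpha|\le Cm\delta\sqrt n$. Finally,

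$$
E|\mathbf e^\top\mathbf W\mathbf H\mathbf e|\le\big(E\|\mathbf H^{1/2}\mathbf W\mathbf e\|^2\,E\|\mathbf H^{1/2}\mathbf e\|^2\big)^{1/2}\le Cm\operatorname{tr}\mathbf H .
$$

Expanding the quadratic form proves the claim. ∎

**Lemma A.3.** *Let $U_{ik}=u_iu_k1\{i\approx k\}$, or let $U_{ik}=u_i^21\{i=k\}$. Under Assumptions 1–4,*

$$
n^{-1}\widehat{\boldsymbol\epsilon}^\top\mathbf U\widehat{\boldsymbol\epsilon}=n^{-1}\operatorname{tr}(\mathbf U\boldsymbol\Sigma)+O_P\big(m\delta+m\|\boldsymbol\Sigma\|_F/n\big).
$$

*Proof.* We have $\|\mathbf U\|\le Cm$. By Assumption 4 and (A.1), $E\|\widehat{\boldsymbol\epsilon}-\boldsymbol\epsilon\|^2\le2n\delta^2$. Replacing residuals by errors therefore changes the left side by $O_P(m\delta)$. Moreover,

$$
\operatorname{Var}(\boldsymbol\epsilon^\top\mathbf U\boldsymbol\epsilon)\le2\operatorname{tr}\{(\mathbf U\boldsymbol\Sigma)^2\}+Cn\le Cm^2\|\boldsymbol\Sigma\|_F^2+Cn ,
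$$

and $n^{-1/2}\le\delta$. ∎

### B. Proof of Theorem 1

We have

$$
\sqrt n(\widehat\beta_l-\beta_l)=n^{-1/2}\mathbf u^\top\boldsymbol\xi+n^{-1/2}\mathbf u^\top\boldsymbol\eta+O(\delta).
$$

The second term is Gaussian and independent of the first. The fourth moments of the summands of the first total $O(1/n)$. Since $V\ge1/C$, Lyapunov's theorem gives the normal limit. This step uses only Assumptions 1–3.

Define

$$
\Psi=n^{-1/2}\sum_i\psi_i=\frac{\operatorname{tr}(\mathbf W\boldsymbol\Gamma)}{\gamma\sqrt n}.
$$

Write $\boldsymbol\Gamma=\boldsymbol\Gamma^{\rm near}+\boldsymbol\Gamma^{\rm far}$, where the first matrix keeps the entries with $i\approx k$.

*Step 1: $\Psi$ controls the error of the variance estimator.* By Lemma A.1(b), the entries of $\boldsymbol\Gamma^{\rm far}$ sum to at most $n\Psi^2$. Hence far pairs contribute at most $C\Psi^2$ to $V$ in absolute value. Also $\|\boldsymbol\Sigma\|_F^2\le C\sum_{i,k}\Sigma_{ik}\le Cn(m+\Psi^2)$. Lemma A.3 and $n^{-1/2}\le\delta$ give

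$$
|\widehat V_{\rm loc}-V|\le C\Psi^2+O_P\{m^2\delta(1+\Psi)\}. \tag{B.1}
$$

Under the additional condition on adjacent sites, Lemma A.1(c) bounds the contribution of distinct near pairs to $V$ by $Cm^2\Psi/\sqrt n\le Cm^2\delta\Psi$. So (B.1) then holds for $\widehat V_{\rm ind}$ too.

*Step 2: fitting the model does not hide $\Psi$.* Assumptions 3 and 4 give $\sum_kH_{jk}^2\le C\delta^2$ and $\operatorname{sd}\{(\mathbf H\boldsymbol\eta)_j\}\le\delta$. Therefore $F_{ij}=\sum_{k\not\approx i}H_{jk}\eta_k$ satisfies

$$
\operatorname{sd}(F_{ij})\le\delta+C\sum_{k\approx i}|H_{jk}|\le C\sqrt m\,\delta .
$$

By Lemma A.1(a),

$$
|(\mathbf H\boldsymbol\Gamma^{\rm far})_{ji}|=|\operatorname{Cov}(\eta_i,F_{ij})|\le C\sqrt m\,\delta\psi_i .
$$

Let $\mathbf A$ be symmetric with absolute row sums at most $b$. Since $\mathbf H\succeq\mathbf 0$, we have $|\operatorname{tr}(\mathbf A\mathbf H\boldsymbol\Gamma^{\rm near})|\le b\|\boldsymbol\Gamma^{\rm near}\|\operatorname{tr}\mathbf H\le Cbm\delta\sqrt n$. Adding the far part,

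$$
|\operatorname{tr}(\mathbf A\mathbf H\boldsymbol\Gamma)|\le Cbm\delta\sqrt n\,(1+\Psi).
$$

Apply this with $\mathbf A=\mathbf W$ and with $\mathbf A=\mathbf I$. Since $|\operatorname{tr}(\mathbf W\mathbf H\boldsymbol\Gamma\mathbf H)|\le mE\|\mathbf H\boldsymbol\eta\|^2\le m\operatorname{tr}(\mathbf H\boldsymbol\Gamma)$, we obtain

$$
\big|n^{-1/2}\operatorname{tr}(\mathbf W\bar{\mathbf H}\boldsymbol\Gamma\bar{\mathbf H})-\gamma\Psi\big|\le Cm^2\delta(1+\Psi). \tag{B.2}
$$

*Step 3: $\widehat M$ controls $\Psi$.* Write $\widehat{\boldsymbol\epsilon}=\bar{\mathbf H}\boldsymbol\eta+\bar{\mathbf H}(\boldsymbol\alpha+\boldsymbol\xi)$. By (B.2) and Lemma A.2 with $\mathbf e=\boldsymbol\xi$,

$$
E(\widehat M\mid\boldsymbol\xi)=\gamma\Psi+O\{m^2\delta(1+\Psi)\}+O_P(\sqrt\omega+m\delta).
$$

Assumption 6 implies $\omega+m^2\delta=o(\gamma^2)$. Hence

$$
\Psi\le2\gamma^{-1}|E(\widehat M\mid\boldsymbol\xi)|+o_P(1).
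$$

We now use the inequality of Carbery and Wright (2001): every polynomial $q$ of degree at most two in a Gaussian vector satisfies $P\{|q|<t(Eq^2)^{1/2}\}\le C\sqrt t$, with an absolute constant. Given $\boldsymbol\xi$, the statistic $\widehat M$ is such a polynomial in $\boldsymbol\eta$. Thus

$$
P\{|\widehat M|<t|E(\widehat M\mid\boldsymbol\xi)|\}\le C\sqrt t ,
$$

and so $\Psi\le O_P(1)|\widehat M|/\gamma+o_P(1)$. As $\tau\gamma^2\to\infty$,

$$
\Psi^2/(1+\tau\widehat M^2)\to0\quad\text{in probability.}
$$

Together with (B.1), this proves (3.1) and its analogue for $\widehat V_{\rm ind}$.

*Step 4: coverage.* Fix $0<t<1$. With probability tending to one,

$$
\widehat V\ge V-t(1+\tau\widehat M^2)+\tau\widehat M^2\ge V-t .
$$

Since $V\ge1/C$ and $t$ is arbitrary, the normal limit gives the coverage statement. ∎

### C. Proofs of Theorems 2–4 and Corollary 1

*Proof of Theorem 2.* The weights (2.3) vanish outside $B_i$. Along a path from $i$ that leaves $B_i$, the function $v$ falls from one to zero, which gives (2.1). Near sites are within graph distance $2R$, so $m=D^{2R+1}$ is a valid bound. Each edge enters (2.3) through at most two sites, and therefore

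$$
\omega\le\frac2n\sum_i\operatorname{cap}_R(i)+\frac D{m^2}.
$$

We claim that the average of $\operatorname{cap}_R$ tends to zero as $R\to\infty$, uniformly over finite planar graphs with degrees at most $D$. It suffices to consider connected graphs. If the claim fails, there are $t>0$, radii $R_j\to\infty$ and graphs $\mathcal G_j$ on which the average of $\operatorname{cap}_{R_j}$ is at least $t$. Root each graph at a uniformly chosen vertex. By bounded degree, a subsequence converges locally in distribution.

For fixed $r$, the quantity $\operatorname{cap}_r$ is at most $D$ and depends only on the ball of radius $r$. It is also nonincreasing in $r$. The limit graph therefore has $E\operatorname{cap}_r(\text{root})\ge t$ for all $r$. Benjamini and Schramm (2001, Theorem 1.1) proved that every local limit of uniformly rooted finite connected planar graphs of bounded degree is almost surely recurrent. Recurrence means that $\operatorname{cap}_r(\text{root})\to0$, and bounded convergence gives a contradiction.

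Thus $\omega+m^2\delta\to0$, and Assumption 6 holds. Part (a) follows from Theorem 1 for $\widehat V_{\rm ind}$ and $V\ge1/C$. For (b), $\boldsymbol\Sigma$ is diagonal, so Lemma A.2 gives $\widehat M=O_P(\sqrt\omega+m\delta)$. Hence $\tau\widehat M^2\to0$, and (3.1) completes the proof. ∎

*Proof of Theorem 3.* Fix $i$, and put $r_j=|\mathbf X_j-\mathbf X_i|$, $r_-=h_n\log^2n$ and $r_+=h_n\log^3n$. Along a path from $i$ that leaves $B_i$, consecutive intervals $[r_j-\rho_j,r_j+\rho_j]$ intersect. Those with $r_j\in[r_-,r_+]$ therefore cover $[r_-+h_n,r_+-h_n]$. Integrating $1/r$ over this cover gives

$$
\sum_j\frac{2\rho_j}{r_j-\rho_j}\ge\log\frac{r_+-h_n}{r_-+h_n}=\{1+o(1)\}\log\log n .
$$

Since $\rho_j/r_j\le\log^{-2}n$, the weights are blocking for large $n$. By bounded overlap of the discs,

$$
\sum_jw_{ij}^2\le\frac C{(\log\log n)^2}\int_{r_-/2\le|\mathbf x|\le2r_+}\frac{d\mathbf x}{|\mathbf x|^2}\le\frac C{\log\log n}.
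$$

At most $Cq_n\log^6n$ sites are near any one site. So Assumption 6 holds.

Now assume (3.2). Adjacent sites are within distance $2h_n$, so $|\Gamma_{ik}|=o(n^{-3})$ whenever $|\mathbf X_i-\mathbf X_k|\ge r_-$. Hence $\operatorname{tr}(\mathbf W\boldsymbol\Sigma)=o(1/n)$, and far pairs contribute $o(1)$ to $V$. As $\|\boldsymbol\Sigma\|\le C$, Lemma A.2 gives $\tau\widehat M^2\to0$, and Lemma A.3 gives $\widehat V_{\rm loc}-V\to0$. The normal limit in Appendix B finishes the proof. ∎

*Proof of Theorem 4.* We use a logarithmic cutoff, as in arguments of Mermin–Wagner type (Mermin and Wagner, 1966). Rescale the coordinates so that the precision matrix has $Q_{ii}=1$. Then $|Q_{ij}|\le1$, $\|\mathbf Q\|\le D$ and $(\mathbf Q^{-1})_{ii}\le\kappa$, where necessarily $\kappa\ge1$. Let $\lambda_0$ be the least eigenvalue of $\mathbf Q$. Normalize a corresponding eigenvector so that $\phi_o=\max_i|\phi_i|=1$ at some site $o$.

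For $R\ge e$, put $g_i=(1-\log_+|\mathbf X_i-\mathbf X_o|/\log R)_+$ and $f_i=g_i\phi_i$. The eigenvalue equation gives

$$
\mathbf f^\top\mathbf Q\mathbf f=\lambda_0\|\mathbf f\|^2-\frac12\sum_{i,j}Q_{ij}\phi_i\phi_j(g_i-g_j)^2 .
$$

For adjacent sites, $|g_i-g_j|\le C/\{(1+|\mathbf X_i-\mathbf X_o|)\log R\}$, and the difference vanishes beyond distance $R+1$. A disc of radius $r\ge1$ contains at most $Cr^2$ sites. By the Cauchy–Schwarz inequality,

$$
1=f_o^2\le(\mathbf Q^{-1})_{oo}\,\mathbf f^\top\mathbf Q\mathbf f\le C_1\kappa\,(\lambda_0R^2+1/\log R),
$$

where $C_1\ge1$ depends only on $D$. Taking $\log R=2C_1\kappa$ yields $\lambda_0\ge e^{-C\kappa}$.

The rest is the standard decay argument for inverses of banded matrices (Demko, Moss and Smith, 1984). In the series $\mathbf Q^{-1}=D^{-1}\sum_{k\ge0}(\mathbf I-\mathbf Q/D)^k$, the $(A,B)$ block of the $k$th term vanishes for $k<d_{\mathcal G}(A,B)$. Hence

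$$
\|(\mathbf Q^{-1})_{AB}\|\le\lambda_0^{-1}(1-\lambda_0/D)^{d_{\mathcal G}(A,B)} .
$$

For Gaussian vectors, the maximal correlation is attained by linear functions (Kolmogorov and Rozanov, 1960). Since $\mathbf Q^{-1}\succeq\mathbf I/D$, the stated bound follows. Undoing the rescaling gives (3.2). ∎

*Proof of Corollary 1.* In each setting, $\widehat V_l\ge V/2$ with probability tending to one. If $\beta_l=0$, then $n\widehat\beta_l^2/V=O_P(1)$, so covariate $l$ is dropped. In the last two settings, $\widehat V_l=O_P(1)$ and $\widehat\beta_l-\beta_l=O_P(n^{-1/2})$, so every nonzero coefficient is kept. ∎

### D. Proof of Theorem 5

Fix a small $\gamma>0$ and let $k=\lceil\gamma^{-3/2}\rceil$. Let $A$ be the union of the first column and $k$ nearly equally spaced rows. Put $s_i=\gamma(2+Z_i)1\{i\in A\}$ and $\boldsymbol\eta=G\mathbf s$. Here $\mathbf H=(\mathbf 1\mathbf 1^\top+\mathbf Z\mathbf Z^\top)/n$. The set $A$ is connected, $\|\mathbf s\|=O(n^{1/4})$, and the entries of $\mathbf H\mathbf s$ are $O(n^{-1/2})$. So Assumptions 1–5 hold for large $n$.

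We have $\|\mathbf W\|\le8R_n$. Except at $O(kR_n)$ sites near the junctions, $\sum_{j\in A}w_{ij}\le2$ for $i\in A$. Hence $\mathbf s^\top\mathbf W\mathbf s\le C\gamma^2k\sqrt n+o(\sqrt n)$. The cross term between $\bar{\mathbf H}\boldsymbol\xi$ and $G\bar{\mathbf H}\mathbf s$, and the effect of replacing $\mathbf s$ by $\bar{\mathbf H}\mathbf s$, are both $O_P(R_nn^{1/4})$. Since $\omega_n$ is bounded below,

$$
|T-T_0|\le C\gamma^2kG^2+o_P(1)\le C'\gamma^{1/2}G^2+o_P(1).
$$

Next, $\|\widehat{\boldsymbol\epsilon}-\boldsymbol\xi\|=O_P(n^{1/4})$ and $m=O(n^{1/10})$. As in the proof of Lemma A.3, both $\widehat V_{\rm ind}$ and $\widehat V_{\rm loc}$ tend to one. But $\mathbf Z^\top\mathbf s=\gamma(k+1)N+O(1)$, so

$$
V\to1+\gamma^2(k+1)^2\ge1/\gamma .
$$

Taking $\gamma$ small proves both claims. ∎

### E. Proof of Theorem 6

We construct a random connected shock that is almost indistinguishable from a change in the intercept and slope. Constants $C$ depend only on $d$.

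*Step 1: a random connected set.* By Benjamini, Pemantle and Peres (1998, Theorem 1.4), there is an integer process $\zeta$ with $\zeta(0)=0$ and steps $\pm1$ such that

$$
P\{\zeta(t+r)=y\mid\zeta(0),\dots,\zeta(t)\}\le Cr^{-7/8} \tag{E.1}
$$

for all $t$, $y$ and $r\ge1$. Let $J=2\lceil c_1N^{d/2-1}\gamma^{-2}\rceil$, with $0<c_1\le1$ to be chosen.

For $j\le J$, let $\boldsymbol\zeta_j$ consist of $d-1$ independent copies of $\zeta$, and let $\Delta_j$ be uniform on $\{0,\dots,2N-1\}^{d-1}$. Let $P_1(0)$ be uniform on $\mathbb Z_{2N}^{d-1}$. All these are independent. Define, modulo $2N$,

$$
P_j(t)=P_j(0)+\boldsymbol\zeta_j(t)+\lfloor t\Delta_j/(2N)\rfloor\quad(0\le t\le2N),\qquad P_{j+1}(0)=P_j(2N).
$$

Because of $\Delta_j$, the point $P_{j+1}(0)$ is uniform and independent of $P_1,\dots,P_{j-1}$. So the paths with odd indices are i.i.d., and so are those with even indices.

On the torus $\mathbb Z_{2N}^d$, let $\chi_j$ be the indicator of

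$$
\{(t,y):0\le t<2N,\ \|y-P_j(t)\|_\infty\le1\},
$$

and put $\chi=\sum_j\chi_j$. Each coordinate of $P_j$ moves by at most two per step, so the support of $\chi$ is connected. Fold the torus onto the grid by identifying $x$ with $2N-1-x$ in each coordinate. The folding map $\pi$ is $2^d$-to-one and preserves connectedness. For a grid site $i$, set

$$
s_j(i)=\gamma(2+Z_i)\sum_{x\in\pi^{-1}(i)}\chi_j(x),\qquad\mathbf s=\sum_j\mathbf s_j .
$$

Since $E\chi_j(x)=\{3/(2N)\}^{d-1}$ for every $x$,

$$
\boldsymbol\mu=E\mathbf s=\theta(2\cdot\mathbf 1+\mathbf Z),\qquad\theta\asymp\gamma JN^{1-d}\asymp\frac{c_1}{\gamma\sqrt n}. \tag{E.2}
$$

*Step 2: the set is sparse everywhere.* Put $b=7(d-1)/8$, so that $1<b<d$. With distances taken on the torus, define

$$
\Phi(y)=\sum_x\chi(x)(1+|x-y|)^{-b}.
$$

Each path contributes at most $C$ to $\Phi(y)$, and its mean contribution is at most $CN^{1-b}$. The total mean is at most $CN^{d/2-b}\log^2n\le N^{-1/5}$ for large $n$, because $d/2-b\le-1/4$.

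For independent variables in $[0,1]$ with total mean $\mu_0$, the probability that their sum reaches $t$ is at most $(e\mu_0/t)^t$. Apply this with $t=6d$ to the odd and even paths separately, and take a union bound over $y$. For a suitable $C$, the event $\mathcal A=\{\max_y\Phi(y)\le C\}$ then has probability tending to one.

On $\mathcal A$, the vector $\mathbf s$ has connected support, its nonzero entries lie in $[\gamma,C\gamma]$, and its entries sum to at most $C\sqrt n/\gamma$. So $\boldsymbol\eta=G\mathbf s$ satisfies Assumptions 1–5 when $\gamma_0$ is small and $n$ is large.

*Step 3: overlaps.* Fix a realization $\chi'$ in $\mathcal A$, with corresponding vector $\mathbf s'$. Then $\langle\mathbf s_1,\mathbf s'\rangle\le\gamma^2O$, where

$$
O=\sum_{t<2N}F(t,P_1(t)),\qquad F(t,y)=9\sum_\sigma\sum_{\|v\|_\infty\le1}\chi'\{\sigma(t,y+v)\},
$$

and $\sigma$ runs over the $2^d$ reflections of the folding. These are isometries, so $\sum_xF(x)(1+|x-x_0|)^{-b}\le C$ for every $x_0$.

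Condition on $P_1(0)$, on $\Delta_1$ and on $\boldsymbol\zeta_1$ up to time $t$. By (E.1), for $1\le r<2N-t$ the point $(t+r,P_1(t+r))$ takes any given value with probability at most $Cr^{-b}$. It also lies within distance $Cr$ of $(t,P_1(t))$. The conditional mean of $\sum_{t'\ge t}F(t',P_1(t'))$ is therefore at most $C$. Ordering the times in $O^k$ and conditioning successively gives

$$
EO^k\le k!\,C^{k-1}EO,\qquad EO\le Ce_n,\qquad e_n=JN^{2-d}\to0. \tag{E.3}
$$

Also $0\le\langle\mathbf s_1,\boldsymbol\mu\rangle\le C\gamma^2e_n$.

Fix $g_0$ with $P(|G|>g_0)\le\nu/3$. For $|g|\le g_0$, put $L_j=g^2\langle\mathbf s_j,\mathbf s'-\boldsymbol\mu\rangle$. If $\gamma_0$ is small enough, (E.3) yields

$$
\log Ee^{2(L_j-EL_j)}\le E(e^{2L_j}-1-2L_j)\le Cg_0^4\gamma^4e_n .
$$

Apply the Cauchy–Schwarz inequality to the sums over odd and even $j$. This gives

$$
E\exp\{g^2\langle\mathbf s-\boldsymbol\mu,\mathbf s'-\boldsymbol\mu\rangle\}\le\exp(Cg_0^4\gamma^4Je_n)\le\exp(C'g_0^4c_1^2). \tag{E.4}
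$$

*Step 4: conclusion.* Let $Q_g$ be the mixture of $N(g\mathbf s,\mathbf I)$ over the law of $\mathbf s$ given $\mathcal A$. One plus its chi-square divergence from $N(g\boldsymbol\mu,\mathbf I)$ equals the expectation of the exponential in (E.4) over two independent conditioned copies. It is therefore at most $P(\mathcal A)^{-1}\exp(C'g_0^4c_1^2)$. Choose $c_1$ so small that, for large $n$, the total variation distance is at most $\nu/3$ whenever $|g|\le g_0$.

Under zero intercept, zero slope and $\boldsymbol\eta=G\mathbf s$, the interval $\mathcal J$ contains $0$ with probability at least $1-a$. Hence, if $G\sim N(0,1)$ and $\mathbf Y\mid G\sim N(G\boldsymbol\mu,\mathbf I)$, then

$$
P(0\in\mathcal J)\ge1-a-2\nu/3 .
$$

By (E.2), $N(g\boldsymbol\mu,\mathbf I)$ is the model with independent errors, intercept $2g\theta$ and slope $g\theta$. So also $P(G\theta\in\mathcal J)\ge1-a$. Finally $P(|G|\ge\nu/3)\ge1-\nu/3$. It follows that

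$$
P\{\operatorname{length}(\mathcal J)\ge\nu\theta/3\}\ge1-2a-\nu .
$$

The same bound holds conditionally on some value $G=g$, and (E.2) completes the proof. ∎
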